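\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Qs}{\mathsf{Q}^\star}
\newcommand{\Qc}{\mathsf{Q}^\star_{\textsc{c}}}
\newcommand{\Qd}{\mathsf{Q}^\star_{\textsc{d}}}
\newcommand{\qc}{q^\star_{\textsc{c}}}
\newcommand{\uPi}{\mathsf{\Pi}}
\newcommand{\cred}{\mathscr{C}}

\title{Probabilistic approximations of possibility contours with jumps: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Possibility contours built from discrete data have jumps, and these complicate the task of approximating a possibility measure by a probability. Martin and Patel recently gave an explicit inner probabilistic approximation for such contours, made up of a density and finitely many atoms. This paper gives a short, self-contained proof of their theorem. The idea is to measure mass along the vertical axis: the density accounts for exactly the levels that the contour attains, and the atoms account for the levels that it misses. One substitution and one observation about gaps then cover every arrangement of jumps. We also make explicit the role of the contour's tails.
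\end{abstract}

\section{Introduction}
\label{S:intro}

An {\em inferential model} (IM) quantifies uncertainty about a parameter without a prior distribution and with frequentist error control \citep{ML13}. In its current form, surveyed in \citet{review}, the output is a possibility measure. For computation \citep{immc}, and as a replacement for fiducial and default-prior Bayes distributions \citep{reimagined}, it is useful to summarize this output by an ordinary probability called an {\em inner probabilistic approximation}.

Explicit formulas for finite spaces and for smooth contours on the line go back at least to \citet{DFMP04}. Discrete data lead to a harder, intermediate case, where the contour is smooth between jumps. The main theorem of \citet[][Theorem~1]{MP26} settles this case. Their approximation has atoms at some of the jumps, and a density that doubles on the ``shadow'' that each jump casts across the mode. Their proof works along the parameter axis: it divides each tail at the jumps and at the ends of the shadows, integrates piece by piece, and cancels terms from the left tail against terms from the right. Which terms occur depends on how the jumps interlace, and the calculation is written out for two levels of one contour with four jumps.

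The contribution here is a proof in which the interlacing plays no part. Let $V$ be the range of the contour $\pi$, and take $\alpha \in V$. First, the mass that the density gives to $\{\pi \leq \alpha\}$ is the length of $[0,\alpha] \cap V$. Second, the mass that the atoms give to this set is the length of $[0,\alpha] \setminus V$. The total is therefore $\alpha$, which is the required identity. There is no need to order the jumps, locate the shadows, or cancel boundary terms, and the only outside result used is the fundamental theorem of calculus.

The ingredients have precedents. Counting how often a function attains each level is the idea behind the indicatrix of \citet{Banach25}. For smooth multivariate contours, \citet[][Remark~2]{KZ26} use the related coarea formula to write the density as the slope divided by the size of the level set. Closest to the present argument is a remark of Martin and Patel following their theorem (see also their Appendix~B.1), which interprets the construction informally in terms of levels met twice, once, or never, in order to connect it with the mixture representation of \citet{immc}. We turn that picture into two identities that prove the theorem directly. The mixture representation is not needed: applying it would first require identifying the explicit measure as a mixture, and its exactness criterion \citep[][Corollary~1]{immc} concerns a uniformly distributed level, which atoms rule out.

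Section~\ref{S:background} fixes notation. Section~\ref{S:approx} gives the construction and the theorem, and then considers contours whose tails do not vanish. Section~\ref{S:discuss} concludes, and complete proofs are in Appendix~\ref{A:proofs}.

\section{Background}
\label{S:background}

\subsection{Possibility measures}

Let $\TT \subseteq \RR$ be an interval. A {\em contour} is a function $\pi: \TT \to [0,1]$ with supremum 1, and its {\em possibility measure} is $\uPi(H) = \sup_{t \in H} \pi(t)$, with $\uPi(\varnothing)=0$. The {\em credal set} $\cred(\uPi)$ consists of the probability measures $\Q$ on $\TT$ such that $\Q(H) \leq \uPi(H)$ for every Borel set $H$. We abbreviate $\{t: \pi(t) \leq \alpha\}$ to $\{\pi \leq \alpha\}$, and write $\dot\pi$ for the derivative, $\pi(t\pm)$ for one-sided limits, and $\lambda$ for Lebesgue measure.

\subsection{Contours from discrete data}

Given a model $\{\mathsf{P}_\theta\}$ with relative likelihood $R$, and data $x$, the possibilistic IM has contour $\pi_x(\theta) = \mathsf{P}_\theta\{R(X,\theta) \leq R(x,\theta)\}$. When $X$ is discrete, this is a sum whose terms enter and leave as $\theta$ varies, which is where the jumps come from. This is the motivating example, but nothing below depends on the contour having this form.

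\section{Probabilistic approximations}
\label{S:approx}

\subsection{Setup}

As in \citet{MP26}, an {\em inner probabilistic approximation} of $\uPi$ is a member $\Q$ of $\cred(\uPi)$ that satisfies
\begin{equation}
\label{eq:inner}
\Q\{\pi \leq \alpha\} = \alpha \quad \text{for every $\alpha$ in the range $V = \pi(\TT)$}.
\end{equation}
We consider contours with the following properties.
\begin{itemize}
\item[(C1)] There is a point $\tau$ with $\pi(\tau)=1$ such that $\pi$ is non-decreasing on the {\em left side} $\{t \leq \tau\}$ and non-increasing on the {\em right side} $\{t \geq \tau\}$.
\item[(C2)] $\pi$ is differentiable at all but finitely many points.
\item[(C3)] Each set $\{\pi \geq y\}$ is closed in $\TT$.
\end{itemize}
These are the conditions listed by Martin and Patel, except that (C2) allows corners as well as jumps. Flat stretches, including a modal interval, are permitted. Their proof also takes $\TT=\RR$ and, in integrating out to infinity, uses the following.
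\begin{itemize}
\item[(C4)] $\pi(t) \to 0$ as $t \to \pm\infty$.
\end{itemize}
We begin with that setting. Section~\ref{SS:tails} shows that (C4) cannot simply be omitted, and determines exactly when the conclusion holds without it.

\subsection{Case: contour vanishes in the tails}
\label{SS:main}

The measure of Martin and Patel is a sum $\Qs = \Qc + \Qd$. For the absolutely continuous part, say that the left side {\em jumps over} a level $y$ if $\pi(t-) < y < \pi(t)$ for some $t \leq \tau$, and that the right side does so if $\pi(t+) < y < \pi(t)$ for some $t \geq \tau$. The union of the shadow intervals is the set $\T$ of those $\theta \neq \tau$ for which the side opposite $\theta$ jumps over $\pi(\theta)$. Then $\Qc$ has density
\begin{equation}
\label{eq:density}
\qc(\theta) = \begin{cases} |\dot\pi(\theta)| & \text{if $\theta \in \T$}, \\ \tfrac12 |\dot\pi(\theta)| & \text{if $\theta \notin \T$}. \end{cases}
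\end{equation}
Including the end levels of a jump in its shadow would give the same measure, since $\dot\pi=0$ almost everywhere on each set $\{\pi = y\}$.

For the discrete part, call $v$ a {\em jump height} if $v=\pi(t)$ for some discontinuity $t$ of $\pi$. For each jump height $v$, the measure $\Qd$ divides the mass
\begin{equation}
\label{eq:atoms}
v - v^-, \qquad \text{where} \quad v^- = \sup\{y \in V: y < v\},
\end{equation}
equally among the discontinuities of that height. This includes Martin and Patel's rule for ties, because tied points have the same value of $v-v^-$.

To illustrate, let $\pi$ vanish outside $[0,14]$ and otherwise be given by
\[
10\,\pi(t) = \begin{cases} t & 0 \leq t < 2, \\ t+3 & 2 \leq t \leq 7, \\ 17-t & 7 < t \leq 10, \\ 14-t & 10 < t \leq 14. \end{cases}
\]
Here $\T = [2,4) \cup (10,12)$, the jump at 2 has mass $0.1$, and the jump at 10 has mass 0. Table~\ref{tab:example} sorts the mass of $\Qs$ by level. Every band of levels is matched by a mass equal to its length, and the theorem rests on the fact that this always happens.

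\begin{table}[ht]
\centering
\begin{tabular}{cclc}
\hline
Levels & Sides attaining them & Matching part of $\Qs$ & Mass \\
\hline
$(0,0.2)$   & 2 & density $1/20$ on $(0,2) \cup (12,14)$ & $0.2$ \\
$(0.2,0.4)$ & 1 & density $1/10$ on $(10,12)$ & $0.2$ \\
$(0.4,0.5)$ & 0 & atom at $2$, of height $0.5$ & $0.1$ \\
$(0.5,0.7)$ & 1 & density $1/10$ on $(2,4)$ & $0.2$ \\
$(0.7,1)$   & 2 & density $1/20$ on $(4,10)$ & $0.3$ \\
\hline
\end{tabular}
\caption{The mass of $\Qs$ in the illustration, arranged by level.}
\label{tab:example}
\end{table}

\begin{thm}[Martin and Patel]
\label{thm:main}
If the contour $\pi$ on $\RR$ satisfies {\em (C1)--(C4)}, then the measure $\Qs$ given by \eqref{eq:density} and \eqref{eq:atoms} is an inner probabilistic approximation of $\uPi$.
\end{thm}

The proof, in Appendix~\ref{AA:main}, consists of showing that, for every $\alpha \in [0,1]$,
\begin{align}
\Qc\{\pi \leq \alpha\} & = \lambda([0,\alpha] \cap V), \label{eq:cont} \\
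\Qd\{\pi \leq \alpha\} & \leq \lambda([0,\alpha] \setminus V), \quad \text{with equality if $\alpha \in V$}. \label{eq:disc}
\end{align}

Two remarks follow from this. First, taking $\alpha=1$ shows that the atoms have total mass $1-\lambda(V)$. So $\Qs$ has an atom exactly when the range of the contour has length less than 1, as happens if $\pi$ drops discontinuously at both ends of its modal interval. Second, the proof uses only the total mass at each jump height, so tied points may share that mass in any proportions.

\subsection{Case: other domains and tails}
\label{SS:tails}

Suppose that $\pi$ satisfies (C1)--(C3) on an interval $\TT$ and tends to 0 at each end that does not belong to $\TT$. Extending $\pi$ by zero gives a contour covered by Theorem~\ref{thm:main}, and the resulting $\Qs$ is carried by $\TT$. An endpoint where $\pi$ is positive then counts as a jump, which agrees with the boundary convention in \citet[][Appendix~B.3]{MP26}.

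With no restriction on the tails, the conclusion can fail. Let $\pi(t)=1$ for $|t| \leq 1$ and $\pi(t) = (1+e^{-t^2})/2$ for $|t|>1$. Then (C1)--(C3) hold, but as $t \to \infty$ the sets $\{\pi \leq \pi(t)\}$ decrease to the empty set while $\pi(t) \to 1/2$. Hence no probability satisfies \eqref{eq:inner}. In this example $\Qs$ has total mass $1/2$, and missing mass turns out to be the only way in which the construction can go wrong.

\begin{thm}
\label{thm:tails}
Let $\pi$ satisfy {\em (C1)--(C3)} on any interval $\TT$, and define $\Qs$ on $\TT$ by \eqref{eq:density} and \eqref{eq:atoms}. Then $\Qs$ is an inner probabilistic approximation of $\uPi$ if and only if $\Qs(\TT)=1$.
\end{thm}

So, under the listed conditions alone, the assertion of Martin and Patel holds whenever their formulas define a probability measure at all.

\section{Conclusion}
\label{S:discuss}

The shadows, the factor $1/2$, and the atoms in Martin and Patel's construction all serve to count each level in $[0,1]$ once. Checking this level by level removes the dependence on the arrangement of jumps, and it gives normalization, membership in the credal set, and the identity \eqref{eq:inner} together. The argument concerns only the distribution of the contour's value under $\Qs$. Questions that depend on how the mass is divided between the two sides, such as large-sample normality, are not addressed here.

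\appendix

\section{Proofs}
\label{A:proofs}

We use the fundamental theorem of calculus in this form: if $f$ is differentiable at every point of $[c,d]$ and $\dot f$ is integrable, then $\int_c^d \dot f = f(d)-f(c)$ \citep[][Theorem~7.21]{Rudin87}. Integrability is automatic when $f$ is monotone. Consequently, if $\pi$ is monotone and differentiable on an open interval $I$, then the usual substitution rule
\begin{equation}
\label{eq:sub}
\int_I g(\pi(\theta)) \, |\dot\pi(\theta)| \, d\theta = \int_{\pi(I)} g(y) \, dy
\end{equation}
holds when $g$ is the indicator of an interval (exhaust its preimage by compact intervals), and hence for every step function $g$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{AA:main}

For $y \in (0,1]$, conditions (C1), (C3), and (C4) make $\{\pi \geq y\}$ a compact interval $[a,b]$ containing $\tau$. Its endpoints satisfy
\begin{equation}
\label{eq:cut}
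\pi(a-) \leq y \leq \pi(a) \quad \text{and} \quad \pi(b+) \leq y \leq \pi(b).
\end{equation}

{\em The density.} Let $N(y) \in \{0,1,2\}$ be the number of sides on which $\pi$ attains $y$. Let $w(y)=1$ if some side jumps over $y$, and $w(y)=\frac12$ otherwise. A monotone side cannot both attain a level and jump over it, so $\qc = w(\pi)\,|\dot\pi|$. Split $\RR$ at $\tau$ and at the exceptional points in (C2), and sum \eqref{eq:sub} over the pieces with $g = w \, 1_{[0,\alpha]}$. The images of the pieces on a given side partition that side's range, up to finitely many levels, so
\[ \Qc\{\pi \leq \alpha\} = \int_0^\alpha w(y) \, N(y) \, dy. \]
By \eqref{eq:cut}, each side either attains $y$ or jumps over it, unless $y$ is one of the finitely many one-sided limits at the discontinuities. Thus, at almost every $y \in V$, the pair $(N,w)$ is $(2,\frac12)$ or $(1,1)$. Off $V$ we have $N=0$. So $wN = 1_V$ almost everywhere, which is \eqref{eq:cont}.

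\smallskip

{\em The atoms.} For each jump height $v$, put $G_v = (v^-,v)$. These intervals avoid $V$ and have distinct right endpoints in $V$, so they are disjoint. By \eqref{eq:atoms},
\[ \Qd\{\pi \leq \alpha\} = \lambda\Bigl( \bigcup_{v \leq \alpha} G_v \Bigr) \leq \lambda([0,\alpha] \setminus V). \]
Now let $\alpha \in V$ and $y \in (0,\alpha] \setminus V$. In \eqref{eq:cut}, both $\pi(a)$ and $\pi(b)$ exceed $y$, so $a$ and $b$ are discontinuities and $v = \min\{\pi(a),\pi(b)\}$ is a jump height. By (C1), $v$ is the least element of $V$ above $y$, whence $v^- \leq y < v \leq \alpha$. The union in the last display therefore omits only finitely many points of $[0,\alpha] \setminus V$, which proves \eqref{eq:disc}.

\smallskip

{\em The sum.} Adding \eqref{eq:cont} and \eqref{eq:disc} gives $\Qs\{\pi \leq \alpha\} \leq \alpha$, with equality for $\alpha \in V$. This proves \eqref{eq:inner}, and $\alpha=1$ shows that $\Qs$ is a probability. Finally, every Borel set $H$ lies in $\{\pi \leq \uPi(H)\}$, so $\Qs(H) \leq \uPi(H)$. \qed

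\subsection{Proof of Theorem~\ref{thm:tails}}

Necessity is part of the definition. For sufficiency, note that the substitution above, the disjointness of the $G_v$, and the inequality $wN \leq 1_V$ do not use \eqref{eq:cut}; the last holds because $N(y)=2$ forces $w(y)=\frac12$. Let $B$ be either $[0,\alpha]$ with $\alpha \in [0,1]$, or $(\alpha,1]$ with $\alpha \in V$. In both cases, each jump height $v \in B$ has $G_v \subseteq B \setminus V$. Therefore
\[ \Qs\{\pi \in B\} = \int_B w(y) \, N(y) \, dy + \sum_{v \in B} \lambda(G_v) \leq \lambda(B \cap V) + \lambda(B \setminus V) = \lambda(B). \]
The first choice of $B$ gives $\Qs\{\pi \leq \alpha\} \leq \alpha$, and hence $\Qs(H) \leq \uPi(H)$ as before. If $\Qs(\TT)=1$, the second gives $\Qs\{\pi \leq \alpha\} \geq \alpha$ for $\alpha \in V$, and \eqref{eq:inner} follows. \qed

\end{document}
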